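# The exponential cost of redundant coordinates in observer design by quadratic matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the matrix inequalities of Berger and Lanza yield a state estimator depends on the differential-algebraic model chosen for the plant. We determine what remodelling can achieve when the variables of the model are functions of the current plant state. We consider ordinary differential equations on the unit ball of $\mathbb R^n$ with linear output and a $C^6$ incremental Lyapunov function, the relevant bounds being given by one number $\kappa\ge2$. Each such plant has a model with at most $\kappa^{O(n)}$ variables for which the inequalities hold and certify a decay rate of at least $\kappa^{-O(n)}$. For $n\ge4$ and $\kappa$ above an absolute constant, both bounds are optimal up to the constant in the exponent. We construct a plant which contracts a Riemannian metric at rate one, although every feasible model of this kind has at least $\kappa^{cn}$ differential equations and certifies a rate of at most $\kappa^{-cn}$.

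## 1 Introduction

A dynamical system can be written as a differential-algebraic equation (DAE) in many ways. One may change coordinates, introduce redundant variables, append constraints, and move terms between the linear and the nonlinear part. These operations leave the estimation problem unchanged, but they affect every test that is applied to the coefficient matrices.

Observer designs based on linear matrix inequalities (LMIs) are tests of this kind. They were developed for DAEs with Lipschitz nonlinearities in [13] and with monotone nonlinearities in [9]. Berger and Lanza [4] treat both types together, admit non-square systems, and impose the inequalities only on a Wong limit. They observe in [4, Rem. 4.2] that their assumptions may hold for one description of a system and fail for another. Since their framework accepts any number of redundant variables and equations, two questions arise. Does a suitable description always exist, and how large must it be?

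We answer both questions for *liftings*, that is, models whose state is an injective $C^1$ function of the plant state. The plants form a class $\Sigma(n,\kappa)$ of ordinary differential equations on the unit ball, with linear output and a $C^6$ incremental Lyapunov function (Definition 3.1).

- Every plant in $\Sigma(n,\kappa)$ has a lifting with at most $\kappa^{c_2n}$ variables which passes the test of [4] and certifies a rate of at least $\kappa^{-c_2n}$ (Theorem 5.1).
- For $n\ge4$ and $\kappa\ge\kappa_0$, some plant in $\Sigma(n,\kappa)$ contracts at rate one, while every lifting that passes the test has at least $\kappa^{c_1n}$ differential equations and certifies a rate of at most $\kappa^{-c_1n}$ (Theorem 4.1).

Here $c_1,c_2,\kappa_0>0$ are absolute constants. The bound on the rate holds however large the lifting is. An exponential loss occurs even if the Euclidean distance between solutions decays at rate one with overshoot at most $1+\varepsilon$, for any fixed $\varepsilon>0$ (Example 6.2).

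Section 2 recalls the test and some tools, and Section 3 translates the test into a statement about Euclidean distances. The lower and upper bounds are proved in Sections 4 and 5. Examples follow in Section 6, related work is discussed in Section 7, and numerical consequences in Section 8.

### 1.1 Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb B$ | the open unit ball of $\mathbb R^n$ |
| $\lvert\cdot\rvert$ | the Euclidean norm |
| $\lVert\cdot\rVert$ | a Hilbert space norm or an operator norm; derivatives are normed as multilinear maps |
| $O(\cdot)$ | a bound with an absolute constant |
| $\Delta$, $\Delta\Phi$ | $x-z$ and $\Phi(x)-\Phi(z)$, for a pair of states $x,z$ |

## 2 Preliminaries

The systems studied in [4] are
$$
\tfrac{d}{dt}E\xi=A\xi+B_Lf_L(\xi,u,y)+B_Mf_M(J\xi,u,y),\qquad y=\tilde C\xi+h(u).\tag{2.1}
$$
Here $E,A\in\mathbb R^{l\times N}$, $\tilde C\in\mathbb R^{p\times N}$, $J$ has full row rank, and $\xi$ ranges over an open set $\mathcal X\subseteq\mathbb R^N$. Solutions have continuous $u,y$ and continuously differentiable $\xi$. The functions $f_L,f_M,h$ are continuous. If $e$ is the difference of two states, the corresponding differences $\phi_L,\phi_M$ of $f_L,f_M$, at equal $u$ and $y$, must satisfy
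$$
|\phi_L|\le|Fe|,\qquad 2(Je)^\top\Theta\phi_M\ge\mu|Je|^2.\tag{2.2}
$$
The matrices $F,\Theta$ and the real number $\mu$ are arbitrary.

For gains $L_1\in\mathbb R^{l\times k}$ and $L_2\in\mathbb R^{p\times k}$, where $k\ge0$, put
$$
\mathcal E=\begin{bmatrix}E&0\\0&0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}A&L_1\\\tilde C&L_2\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B_L&B_M\\0&0\end{bmatrix}.
$$
We write $\eta=(e,d)\in\mathbb R^{N+k}$ and $\phi=(\phi_L,\phi_M)$. Let $\mathcal V^0$ be the space of all $(\eta,\phi)$, and let $\mathcal V^{i+1}=[\mathcal A,\mathcal B]^{-1}([\mathcal E,0]\mathcal V^i)$. The *Wong limit* is $\mathcal V^*=\bigcap_i\mathcal V^i$, and $\overline{\mathcal V}{}^*$ denotes its projection to the $\eta$-component. For a matrix $\mathcal P$ and $\delta>0$ set
$$
\mathcal Q(\eta,\phi)=2\eta^\top\mathcal P^\top(\mathcal A\eta+\mathcal B\phi)+\delta\big(|Fe|^2-|\phi_L|^2\big)+2(Je)^\top\Theta\phi_M-\mu|Je|^2 .
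$$

**Definition 2.1.** System (2.1) is *certified* if there are $k,L_1,L_2,\mathcal P,\delta$ such that

- $\mathcal Q$ is negative definite on $\mathcal V^*$, and
- $\mathcal E^\top\mathcal P$ is symmetric, and positive semidefinite on $\overline{\mathcal V}{}^*$.

It *certifies the rate* $\beta>0$ if these data can be chosen so that also $\mathcal Q(\eta,\phi)\le-2\beta\,\eta^\top\mathcal E^\top\mathcal P\eta$ on $\mathcal V^*$.

The assumptions of each of [4, Thms. 4.1, 4.3, 5.1] imply that the system is certified. The first of these theorems requires in addition only $N\le l+p$ and positive definiteness of $\mathcal E^\top\mathcal P$ on $\overline{\mathcal V}{}^*$. It concludes that a copy of (2.1) with the innovation terms $L_1d$ and $L_2d$ is a state estimator.

We use two classical results.

- *Kirszbraun's theorem* [11]. A 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space.
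- *The Johnson–Lindenstrauss lemma* [10]. For $M\ge2$ points of a Euclidean space and $0<\varepsilon<1$, some linear map into a space of dimension $O(\varepsilon^{-2}\log M)$ preserves their squared distances up to factors in $[1-\varepsilon,1+\varepsilon]$.

We also need basic hyperbolic geometry, see [6]. The space $\mathbb H^\nu=\{(x_0,x)\in\mathbb R\times\mathbb R^\nu: x_0=\sqrt{1+|x|^2}\}$ carries the metric $|dx|^2-dx_0^2$. Its distance satisfies $\cosh\operatorname{dist}=x_0z_0-\langle x,z\rangle$. Normal coordinates at $o=(1,0)$ are given by
$$
\operatorname{Exp}v=\Big(\cosh|v|,\ \frac{\sinh|v|}{|v|}\,v\Big).
$$
In these coordinates the metric tensor lies between $I$ and $(\sinh|v|/|v|)^2I$.

For a unit vector $v$, *horospherical coordinates* $(s,w)\in\mathbb R\times v^\perp$ are defined by
$$
x_0=\cosh s+\tfrac12e^s|w|^2,\qquad x=\big(\sinh s-\tfrac12e^s|w|^2\big)v+e^sw.\tag{2.3}
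$$
Thus $e^s=x_0+\langle x,v\rangle$, and the metric becomes $ds^2+e^{2s}|dw|^2$. The axis $w=0$ is the unit speed geodesic from $o$ in direction $v$. The Lorentz boost taking $o$ to $a$ is a linear map of norm $e^{\operatorname{dist}(o,a)}$ and an isometry of $\mathbb H^\nu$. By applying it we obtain such coordinates with any origin $a$ and any directed axis through $a$.

A product of hyperbolic spaces is complete, simply connected and nonpositively curved. Hence the distance to a point is a convex function on it, and its balls are geodesically convex.

## 3 Plant, lifting and error dynamics

We consider plants
$$
\dot x=f(x,u),\qquad y=Cx,\qquad x\in\mathbb B,\quad u\in\mathcal U,\tag{3.1}
$$
where $\mathcal U\subseteq\mathbb R^m$ is open and nonempty, and $f,\partial_xf$ are continuous and bounded on $\overline{\mathbb B}\times\mathcal U$. The derivative of a function $H(x,z)$ along two solutions with a common input is
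$$
\mathcal LH=\partial_xH\,f(x,u)+\partial_zH\,f(z,u).
$$
We write $H_1\preceq H_2$ if $H_1\le H_2+\gamma|C\Delta|^2$ for some $\gamma\ge0$ independent of $x,z,u$.

**Definition 3.1.** Let $\kappa\ge2$. The plant belongs to $\Sigma(n,\kappa)$ if $|f|\le\kappa$, $\|\partial_xf\|\le\kappa$, and there is a symmetric function $W\in C^6(2\mathbb B\times2\mathbb B)$, with derivatives of orders $0,\dots,6$ bounded by $\kappa$, such that
$$
W(x,x)=0,\qquad W\ge|\Delta|^2/\kappa,\qquad \mathcal LW\preceq-|\Delta|^2/\kappa\ \text{ on }\mathbb B\times\mathbb B\times\mathcal U .
$$

This is a quantitative form of the usual Lyapunov condition for incremental detectability, cf. [1, 19].

**Definition 3.2.** A system (2.1) satisfying (2.2) is a *lifting* of (3.1) if there is an injective $C^1$ map $\Phi:\mathbb B\to\mathcal X$ such that $(\Phi(x),u,y)$ solves (2.1) whenever $(x,u,y)$ solves (3.1).

The number of equations, the index and the splitting of the nonlinearities are unrestricted.

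**Definition 3.3.** A map $\Psi$ from $\mathbb B$ into a real Hilbert space is a *Lyapunov map* if $\|\Psi(x(t))-\Psi(z(t))\|$ is strictly decreasing for any two distinct solutions with the same constant input. It has *rate* $\beta$ if $e^{\beta t}\|\Psi(x(t))-\Psi(z(t))\|$ is nonincreasing for all such solutions. No regularity of $\Psi$ is required.

**Lemma 3.4.** *Let $C=0$. A certified lifting gives a Lyapunov map with values in $\mathbb R^{\operatorname{rk}E}$. If the lifting certifies the rate $\beta$, the map can be chosen with rate $\beta$.*

*Proof.* Take two solutions $x,z$ with the same constant input. Put $\eta=(\Delta\Phi,0)$, and let $\phi$ be the difference of the nonlinearities. The outputs agree, so $\frac d{dt}\mathcal E\eta=\mathcal A\eta+\mathcal B\phi$.

If $(\eta,\phi)$ takes values in $\mathcal V^i$, then $\mathcal E\eta$ and its derivative take values in $[\mathcal E,0]\mathcal V^i$. Hence $(\eta,\phi)$ takes values in $\mathcal V^{i+1}$, and by induction in $\mathcal V^*$, as in [4, Lem. 3.1]. Local solutions pass through any two points, so $(\Delta\Phi,0)\in\overline{\mathcal V}{}^*$ for all $x,z\in\mathbb B$.

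On $\overline{\mathcal V}{}^*$ the form $\eta^\top\mathcal E^\top\mathcal P\eta$ is positive semidefinite and has rank at most $\operatorname{rk}E$. It therefore equals $|S\eta|^2$ for a linear map $S:\overline{\mathcal V}{}^*\to\mathbb R^{\operatorname{rk}E}$. Define $\Psi(x)=S(\Phi(x)-\Phi(0),0)$. By (2.2),
$$
\tfrac d{dt}|\Delta\Psi|^2=2\eta^\top\mathcal P^\top(\mathcal A\eta+\mathcal B\phi)\le\mathcal Q(\eta,\phi).
$$
For distinct solutions the right-hand side is negative, since $\Phi$ is injective. If the data certify the rate $\beta$, it is at most $-2\beta|\Delta\Psi|^2$. ∎

The next lemma is a converse and allows any $C$.

**Lemma 3.5.** *Let $\Phi\in C^2(\overline{\mathbb B}\to\mathbb R^N)$ satisfy $\Gamma\Phi(x)=x$ for some matrix $\Gamma$, and suppose that $\mathcal L|\Delta\Phi|^2\preceq-4\beta|\Delta\Phi|^2$ with $\beta>0$. Then the plant has a lifting with $N$ variables which satisfies the assumptions of [4, Thm. 4.1] with $k=0$ and certifies the rate $\beta$. Its solutions are exactly the images of the plant solutions under $\Phi$.*

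*Proof.* Set $g(x,u)=\Phi(x)+\tau\Phi'(x)f(x,u)$. The map $\Phi'f$ is Lipschitz in $x$, uniformly in $u$, and $|\Delta|\le\|\Gamma\|\,|\Delta\Phi|$. Expanding the square gives, for sufficiently small $0<\tau<1/(3\beta)$ and some $\gamma\ge0$,
$$
|g(x,u)-g(z,u)|^2\le(1-3\beta\tau)|\Delta\Phi|^2+\gamma|C\Delta|^2 .
$$
Put $\tilde C=C\Gamma$, $\mathcal X=\Gamma^{-1}(\mathbb B)$ and
$$
F_0=\big((1-3\beta\tau)I+\gamma\tilde C^\top\tilde C\big)^{1/2},\qquad F=\big((1-2\beta\tau)I+\gamma\tilde C^\top\tilde C\big)^{1/2}.
$$
For each $u_0$, Kirszbraun's theorem extends $\Phi(x)\mapsto g(x,u_0)$ to a map $G_{u_0}$ on $\mathbb R^N$ which is 1-Lipschitz from the norm $|F_0\,\cdot|$ to the norm $|\cdot|$. Since $\partial_xg$ is continuous on $\overline{\mathbb B}\times\mathcal U$, the map
$$
\xi\mapsto G_{u_0}(\xi)+g(\Gamma\xi,u)-g(\Gamma\xi,u_0)
$$
satisfies the Lipschitz condition in (2.2) on $\mathcal X$ for all $u$ near $u_0$. It sends $\Phi(x)$ to $g(x,u)$. Both properties are preserved by convex combinations. A partition of unity on $\mathcal U$ thus gives a continuous $f_L:\mathcal X\times\mathcal U\to\mathbb R^N$ which has both.

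Let $f_M(\xi)=\Phi(\Gamma\xi)$, $J=I$, $\Theta=0$, $\mu=0$, and consider
$$
\tfrac d{dt}\tau\xi=-\xi+f_L(\xi,u),\qquad0=-\xi+f_M(\xi),\qquad y=\tilde C\xi .
$$
The second equation says that $\xi=\Phi(x)$ with $x=\Gamma\xi$. As $\Gamma\Phi'=I$, the first is then equivalent to $\dot x=f(x,u)$.

Choose $k=0$, $\delta=1$ and $\mathcal P=[I,0,0]^\top$. Then $l=2N$ and $\mathcal E^\top\mathcal P=\tau I$. On $\mathcal V^1\supseteq\mathcal V^*$ we have $\phi_M=e$ and $\tilde Ce=0$, so that
$$
\mathcal Q=2e^\top(\phi_L-e)+|Fe|^2-|\phi_L|^2=-|e-\phi_L|^2-2\beta\tau|e|^2 .
$$
This form is negative definite on $\mathcal V^1$ and certifies the rate $\beta$. ∎

## 4 Lower bounds for certified liftings

**Theorem 4.1.** *There are absolute constants $c_1,\kappa_0>0$ with the following property. For all $n\ge4$ and $\kappa\ge\kappa_0$, there is a smooth plant in $\Sigma(n,\kappa)$, with $2n+2$ inputs and $C=0$, such that*

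a) *$\mathbb B$ is forward invariant, and solutions with a common input approach each other at rate one in a Riemannian distance;*

b) *every certified lifting has $\operatorname{rk}E\ge\kappa^{c_1n}$;*

c) *no lifting certifies a rate larger than $\kappa^{-c_1n}$.*

By a), the $n$-dimensional copy $\dot z=f(z,u)$ is an exponentially convergent observer for this plant. The loss in b) and c) is therefore entirely due to the certificate.

A product of two hyperbolic spaces contains two large sets of points such that each point is closer to all members of the other set than to any other member of its own. We choose the dynamics so that every Lyapunov map must reproduce this pattern.

**Proposition 4.2.** *Let $n\ge4$, $\nu=\lfloor n/2\rfloor$ and $R,T>0$. Let $v_1,\dots,v_M\in\mathbb R^\nu$, $M\ge2$, be unit vectors such that the points $a_i=\operatorname{Exp}(Rv_i)$ satisfy*
$$
\operatorname{dist}(a_i,a_j)>\sqrt2\,Re^{2T}\qquad(i\ne j).\tag{4.1}
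$$
*Then there is a smooth plant with $2n+2$ inputs and $C=0$ such that*

a) *$\mathbb B$ is forward invariant, a Riemannian distance is contracted at rate one, and solutions with a common input satisfy*
$$
|x(t)-z(t)|\le\frac{\sinh4R}{4R}\,e^{-t}\,|x(0)-z(0)|\qquad(t\ge0);
$$

b) *it belongs to $\Sigma\big(n,(e^R/(RT))^{c_0}\big)$, where $c_0$ is an absolute constant;*

c) *every Lyapunov map $\Psi:\mathbb B\to\mathcal H$ has $\dim\mathcal H\ge M-1$, and none has a rate larger than $1/(4T(M-1))$.*

*Proof.* *Step 1: The plant.* Let $X=\mathbb H^\nu\times\mathbb H^{n-\nu}$, with product metric $\mathsf g$, and let $r$ be the distance to $(o,o)$. We identify $\mathbb B$ with $\{r<4R\}$ by
$$
x=(x',x'')\mapsto\big(\operatorname{Exp}(4Rx'),\operatorname{Exp}(4Rx'')\big).
$$
An input value consists of

- a point of $X$ with $r<2R$,
- a nonzero direction vector for each of the two factors,
- a number $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda<-1$ and $|\lambda|<2/T$.

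These values form an open subset of $\mathbb R^{2n+2}$. It is nonempty, since (4.1) and $\operatorname{dist}(a_i,a_j)\le2R$ imply $T<1$.

The point and the directions determine the origin and the axes of horospherical coordinates $(s_1,w_1,s_2,w_2)$ on $X$. Write $s=s_1+\mathrm is_2$. Let $Y_u$ be the vector field given in these coordinates by the linear system
$$
\dot s=\lambda s,\qquad\dot w_1=-Kw_1,\qquad\dot w_2=-Kw_2,\qquad K=1+12R/T .
$$
Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $[0,3/4]$ and $\psi(1)=1$. The plant is
$$
f(\cdot,u)=Y_u-2Ke^{6R}\,\psi\big(r/(4R)\big)\operatorname{grad}r .
$$

*Step 2: Contraction.* Every point with $r\le4R$ is within distance $6R$ of the origin of the coordinates. Since $ds_1^2+ds_2^2\le\mathsf g$, it satisfies $|s|\le6R$, and hence $|\lambda s|\le K-1$. At such a point the Lie derivative of $\mathsf g$ along $Y_u$ is
$$
2\operatorname{Re}\lambda\,(ds_1^2+ds_2^2)+2\sum_{j=1}^2(\dot s_j-K)e^{2s_j}|dw_j|^2\le-2\mathsf g .
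$$
The second term of $f$ is the negative gradient of a smooth convex function. Thus the same inequality holds for $f$.

Apply the flow to the geodesic between two points of $\mathbb B$, which lies in $\mathbb B$, and differentiate its energy at time zero. This gives $\mathcal L\operatorname{dist}^2\le-2\operatorname{dist}^2$. The bounds for normal coordinates give
$$
4R|\Delta|\le\operatorname{dist}(x,z)\le\sinh(4R)\,|\Delta|\qquad(x,z\in\mathbb B),
$$
and the left inequality holds on all of $\mathbb R^n$.

By (2.3), $e^{s_j}|w_j|\le\sinh6R$ on $\{r\le4R\}$. So the $\mathsf g$-length of $Y_u$ is at most $K(1+2\sinh6R)<2Ke^{6R}$, and $f$ points strictly inward where $r=4R$. This proves a).

*Step 3: Bounds independent of $n$.* Let $W=\operatorname{dist}^2/(4R)^2$. Then $W\ge|\Delta|^2$ and $\mathcal LW\le-2|\Delta|^2$. It remains to bound derivatives.

The function $\alpha(t)=(\operatorname{arcosh}t)^2$ is smooth on $[1,\infty)$, and each of its derivatives of positive order is bounded there. In each factor, the squared distance is $\alpha(x_0z_0-\langle x,z\rangle)$, and $\operatorname{Exp}^{-1}(x_0,x)=\frac12\alpha'(x_0)x$. The map $\operatorname{Exp}$ is built from the entire functions $\cosh\sqrt t$ and $\sinh\sqrt t/\sqrt t$, whose derivatives are at most $e^{8R}$ on $[0,64R^2]$. The boosts have norm at most $e^{2R}$. Inverting (2.3) requires the logarithm and the reciprocal of a number in $[e^{-6R},e^{6R}]$. The second term of $f$ is a constant multiple of $\psi(|x|)x/|x|$.

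Consequently $f$ and $W$ are compositions of linear maps, inner products, scalar multiplications and these scalar functions. The number of such operations does not depend on $n$. Each has derivatives up to order six bounded by $(e^R/(RT))^{O(1)}$ on the relevant domain. The chain rule proves b).

*Step 4: Steering.* Regard the $v_i$ also as vectors in $\mathbb R^{n-\nu}$, and put
$$
b_i=\operatorname{Exp}(Rv_i)\in\mathbb H^{n-\nu},\qquad p_i=(a_i,o),\qquad q_i=(o,b_i).
$$
Fix $i\ne j$ and any $l$. Let $\ell=\operatorname{dist}(a_i,a_j)$, and define $\theta$ by $\ell e^{-2\theta T}=\sqrt2R$. Then $1<\theta\le(\log2)/(4T)$. We apply two constant inputs, each for time $T$. Both have origin $p_i$, and in both the $s_2$-axis points from $o$ to $b_l$.

For the first input, the $s_1$-axis points from $a_i$ to $a_j$, and $\lambda=-\theta+\mathrm i\pi/(2T)$. The point $p_j$ has coordinates $s=\ell$, $w_1=w_2=0$. It is carried to $s=\mathrm i\ell e^{-\theta T}$, $w_1=w_2=0$, a point whose first component is $a_i$.

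For the second input, the $s_1$-axis points from $a_i$ to $o$, and $\lambda=-\theta-\mathrm i\pi/(4T)$. The point just reached has the same coordinates in the new chart. It is carried to $s=R+\mathrm iR$, $w_1=w_2=0$, which is $q_l$.

Both values of $\lambda$ are admissible. The moving point stays within distance $2R$ of $p_i$, hence in $\{r\le3R\}$, where $f=Y_u$. The point $p_i$ is an equilibrium for both inputs.

Let $\Psi$ be a Lyapunov map and $V=\|\Delta\Psi\|^2$. The construction, and the same construction with the factors exchanged, show that
$$
V(p_i,q_l)<V(p_i,p_j),\qquad V(q_i,p_l)<V(q_i,q_j)\qquad(i\ne j,\ \text{all }l).\tag{4.2}
$$
If $\Psi$ has rate $\beta$, each left-hand side is at most $e^{-4\beta T}$ times the corresponding right-hand side.

*Step 5: The Euclidean obstruction.* For finitely supported probability measures $\zeta,\omega$ on $\mathbb B$, let $V(\zeta,\omega)$ be the mean of $V$ under $\zeta\otimes\omega$. Let $m(\zeta)$ be the mean of $\Psi$ under $\zeta$, and let $\operatorname{var}\zeta=\frac12V(\zeta,\zeta)$. Expanding squares gives
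$$
V(\zeta,\omega)=\operatorname{var}\zeta+\operatorname{var}\omega+\|m(\zeta)-m(\omega)\|^2.\tag{4.3}
$$

Suppose that $\dim\mathcal H\le M-2$. Then the $\Psi(p_i)$ are affinely dependent. Splitting a dependence into its positive and negative parts gives probability measures $\zeta,\zeta'$ on $\{p_i\}$ with disjoint supports and $m(\zeta)=m(\zeta')$. For every probability measure $\omega$ on $\{q_l\}$, (4.2) and (4.3) yield
$$
\operatorname{var}\zeta+\operatorname{var}\zeta'=V(\zeta,\zeta')>V(\zeta,\omega)\ge\operatorname{var}\zeta+\operatorname{var}\omega .
$$
So $\zeta'$ has larger variance than every probability measure on $\{q_l\}$. By symmetry, some probability measure on $\{q_l\}$ has larger variance than every one on $\{p_i\}$. This is a contradiction.

Now let $\Psi$ have rate $\beta$. Let $V_p,V_q>0$ be the averages of $V(p_i,p_j)$ and $V(q_i,q_j)$ over $i\ne j$. For the uniform measures $\zeta$ on $\{p_i\}$ and $\omega$ on $\{q_l\}$ we obtain
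$$
\Big(1-\frac1M\Big)\frac{V_p+V_q}2\le V(\zeta,\omega)\le e^{-4\beta T}\,\frac{V_p+V_q}2 .
$$
Hence $4\beta T\le\log\frac M{M-1}\le\frac1{M-1}$, which proves c). ∎

*Proof of Theorem 4.1.* Take $T=1/40$ and define $R$ by $(40e^R)^{c_0}=\kappa$. If $\kappa_0$ is large enough, then $R\ge6$ and $R\ge(\log\kappa)/(2c_0)$.

By comparison of volumes, a maximal $2e^{-R/4}$-separated subset of the unit ball of $\mathbb R^{\nu-1}$ has
$$
M\ge(e^{R/4}/2)^{\nu-1}\ge e^{Rn/40}\ge\kappa^{n/(80c_0)}
$$
elements. Here we used $\nu-1\ge n/5$. Lift these points to the upper hemisphere to obtain unit vectors $v_i\in\mathbb R^\nu$ with at least the same separation. Then
$$
\sinh\tfrac12\operatorname{dist}(a_i,a_j)=\tfrac12|v_i-v_j|\sinh R\ge e^{-R/4}\sinh R\ge\sinh\tfrac{3R}4 .
$$
Since $3/2>\sqrt2\,e^{1/20}$, condition (4.1) holds.

Proposition 4.2 gives a plant in $\Sigma(n,\kappa)$ satisfying a). By Lemma 3.4, its certified liftings have $\operatorname{rk}E\ge M-1$, and every certified rate is at most $10/(M-1)$. This proves b) and c) with $c_1=1/(160c_0)$, after enlarging $\kappa_0$. ∎

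**Remark 4.3.**

1. Proposition 4.2 c) does not refer to the form of $\mathcal Q$. It bounds the rank and the rate of every positive semidefinite quadratic form in $\Delta\Phi$ which decreases strictly along pairs of distinct solutions. Additional multipliers, other classes of nonlinearities and subspaces smaller than the Wong limit cannot avoid it.
2. Already for $n=4$, the necessary size is unbounded as $\kappa\to\infty$.

## 5 Sufficient size of certified liftings

We now show that Theorem 4.1 describes the worst case.

**Theorem 5.1.** *There is an absolute constant $c_2$ such that, for all $n\ge1$ and $\kappa\ge2$, every plant in $\Sigma(n,\kappa)$ has a lifting with $N\le\kappa^{c_2n}$ which satisfies the assumptions of [4, Thm. 4.1] and certifies a rate $\beta\ge\kappa^{-c_2n}$. Its solutions are exactly the images of the plant solutions.*

*Proof.* We construct one Hilbert space valued map for nearby pairs and another for distant pairs. We then combine them and reduce the dimension.

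We begin with an estimate. Let $j\in\{2,3\}$, and let $H(x,z)$ have derivatives up to order $j+1$ bounded by $b$. Suppose that its derivatives of orders $0,\dots,j-1$ vanish on the diagonal. Then
$$
|\mathcal LH|\le2\kappa b\,|\Delta|^j.\tag{5.1}
$$
To see this, write
$$
\mathcal LH=(\partial_xH+\partial_zH)f(z,u)+\partial_xH\,\big(f(x,u)-f(z,u)\big).
$$
The function $\partial_xH+\partial_zH$ still vanishes to order $j$ on the diagonal, and $\partial_xH$ vanishes to order $j-1$. Taylor's theorem gives (5.1).

*Step 1: Nearby pairs.* Put $P(x)=\frac12(\partial_x^2W)(x,x)$. Then $\kappa^{-1}I\le P\le\kappa I$, and the derivatives of $P$ up to order four are bounded by $\kappa^{O(1)}$. Let $\rho_x$ be the centred Gaussian density on $\mathbb R^n$ with covariance $2P(x)$. For $\sigma>0$ define
$$
\Psi_1(x)(\omega)=\frac1{\sqrt2\,\sigma}\sqrt{\rho_x(\omega)}\;e^{\mathrm i\sigma\langle\omega,x\rangle}.
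$$
We regard $\Psi_1(x)$ as an element of the real Hilbert space $L^2(\mathbb R^n;\mathbb C)$.

Write $D=\frac12(P(x)^{-1}+P(z)^{-1})$. The formula for the Fourier transform of a Gaussian gives
$$
V_1:=\|\Delta\Psi_1\|^2=\frac{1-e^{-G}}{\sigma^2},\qquad G=\sigma^2q+\ell,
$$
where
$$
q=\Delta^\top D^{-1}\Delta,\qquad\ell=\tfrac12\log\det D+\tfrac14\log\det P(x)+\tfrac14\log\det P(z).
$$
We have $e^{-\ell}=\int\sqrt{\rho_x\rho_z}\le1$. Thus $\ell\ge0$, and $\ell$ vanishes to order two on the diagonal. Its derivatives up to order three are bounded by $n\kappa^{O(1)}$, where the factor $n$ comes from traces. Moreover $q\ge|\Delta|^2/\kappa$, the derivatives of $q$ up to order four are bounded by $\kappa^{O(1)}$, and $q-W$ vanishes to order three on the diagonal.

By (5.1) and Taylor's theorem there is a number $1\le K\le\kappa^{O(1)}$ with
$$
q,\ |\mathcal Lq|\le K|\Delta|^2,\qquad\ell,\ |\mathcal L\ell|\le Kn|\Delta|^2,\qquad|\mathcal L(q-W)|\le K|\Delta|^3 .
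$$
Set $r_1=1/(4\kappa K)$ and assume $\sigma^2\ge4\kappa Kn$. Then
$$
\sigma^2|\Delta|^2/\kappa\le G\le2K\sigma^2|\Delta|^2,\qquad|\mathcal LG|\le2K\sigma^2|\Delta|^2 .
$$
For $|\Delta|\le r_1$ we also have $\mathcal LG\preceq-\sigma^2|\Delta|^2/(2\kappa)$.

Put $r_0=r_1/\sqrt{6\kappa K}$ and $\vartheta=\exp(-\sigma^2r_1^2/(3\kappa))$. Since $\mathcal LV_1=\sigma^{-2}e^{-G}\mathcal LG$, it follows that
$$
\mathcal LV_1\preceq\begin{cases}-\vartheta|\Delta|^2/(2\kappa),&|\Delta|\le r_0,\\0,&r_0\le|\Delta|\le r_1,\\2K\vartheta^3|\Delta|^2,&|\Delta|\ge r_1.\end{cases}\tag{5.2}
$$

*Step 2: Distant pairs.* In this step Lebesgue measure is normalised so that $\mathbb B$ has measure one. Let $\varrho=r_0^2/(8\kappa^3)$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ which equals one on $[0,1/4]$ and zero on $[1,\infty)$. Define $j(x)\in L^2(2\mathbb B)$ by
$$
j(x)(w)=c_\varrho\,\chi\big(|x-w|^2/\varrho^2\big),
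$$
where $c_\varrho\le(2/\varrho)^n$ makes the integral equal to one. The derivatives of $j$ up to order three are bounded by $\kappa^{O(n)}$.

The integral operator $S$ with kernel $W$ is self-adjoint on $L^2(2\mathbb B)$ and has norm at most $2^n\kappa$. Hence we may put $\Psi_2=(2^n\kappa I-S)^{1/2}j$. Then
$$
V_2:=\|\Delta\Psi_2\|^2=2^n\kappa\,\|j(x)-j(z)\|^2+2W_\varrho(x,z)-W_\varrho(x,x)-W_\varrho(z,z),
$$
where $W_\varrho(x,z)=\langle j(x),Sj(z)\rangle$.

The function $W_\varrho$ is an average of translates of $W$ by vectors of length at most $\sqrt2\varrho$. So its gradient differs from that of $W$ by at most $\sqrt2\kappa\varrho$. The gradient of $W$ vanishes on the diagonal. For $|\Delta|>2\varrho$ the supports of $j(x)$ and $j(z)$ are disjoint, so the first term of $V_2$ is constant. Therefore
$$
\mathcal LV_2\le2\mathcal LW+8\kappa^2\varrho\preceq-|\Delta|^2/\kappa\qquad(|\Delta|\ge r_0).\tag{5.3}
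$$
For all pairs we have
$$
|\mathcal LV_2|=2\big|\langle\Delta\Psi_2,\ \Psi_2'(x)f(x,u)-\Psi_2'(z)f(z,u)\rangle\big|\le K_1|\Delta|^2,\tag{5.4}
$$
where $K_1\le\kappa^{O(n)}$ does not depend on $\sigma$.

*Step 3: Combination.* Choose $\sigma$ so that
$$
\vartheta=\frac1{4\kappa(K+K_1+e^n)} .
$$
Then $4\kappa Kn\le\sigma^2\le n\kappa^{O(1)}$, so Step 1 applies. Let $\Psi=(\Psi_1,\vartheta\Psi_2)$. We add $\vartheta^2\mathcal LV_2$ to (5.2), using (5.4) for $|\Delta|\le r_0$ and (5.3) otherwise. The resulting coefficients of $|\Delta|^2$ are at most $-\vartheta/(2\kappa)+K_1\vartheta^2$ and $2K\vartheta^3-\vartheta^2/\kappa$, respectively. Hence
$$
\mathcal L\|\Delta\Psi\|^2\preceq-4a|\Delta|^2,\qquad a=\frac{\vartheta^2}{8\kappa}\ge\kappa^{-O(n)}.\tag{5.5}
$$

A derivative of $\Psi_1$ of order at most three, in unit directions, equals $\Psi_1$ times a polynomial in $\omega$ of modulus at most $\kappa^{O(1)}(n+\sigma|\omega|+|\omega|^2)^3$. Gaussian moment bounds and dominated convergence show that $\Psi$ is $C^3$ on $\overline{\mathbb B}$, with derivatives bounded by $\kappa^{O(n)}$.

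*Step 4: Reduction of the dimension.* For $x\ne z$ and $u\in\mathcal U$ put
$$
v_0=\frac\Delta{|\Delta|},\qquad v_1=\frac{f(x,u)-f(z,u)}{|\Delta|},\qquad v_2=f(z,u).
$$
Divided by $|\Delta|$, the vector $\Delta\Psi$ and its derivative along solutions are
$$
\omega_1=\int_0^1\Psi'(z+t\Delta)v_0\,dt,\qquad\omega_2=\Psi'(x)v_1+\int_0^1\Psi''(z+t\Delta)(v_0,v_2)\,dt .
$$
These expressions are functions of $(x,z,v_0,v_1,v_2)\in\mathbb B^2\times(\kappa\overline{\mathbb B})^3$. Their norms and Lipschitz constants are bounded by some $1\le K_2\le\kappa^{O(n)}$. So the set $\Omega$ of all their values has, for $0<\varepsilon<1$, an $\varepsilon$-net with at most $(\kappa^{O(n)}/\varepsilon)^{5n}$ elements.

We claim that there is a bounded linear map $Z$ into a Euclidean space of dimension $\kappa^{O(n)}$ such that
$$
|\langle Z\omega,Z\omega'\rangle-\langle\omega,\omega'\rangle|\le a\qquad(\omega,\omega'\in\Omega).\tag{5.6}
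$$
Let $\Pi$ be the orthogonal projection onto the span of a $\sqrt{a/3}$-net of $\Omega$. It changes inner products on $\Omega$ by at most $a/3$, and its rank $N_1$ satisfies $\log N_1=O(n^2\log\kappa)$.

Next take an $a/(12N_1K_2)$-net of $\Pi\Omega$. Apply the Johnson–Lindenstrauss lemma with $\varepsilon=a/(3K_2^2)$ to this net, its negative, the origin and an orthonormal basis of $\operatorname{im}\Pi$. The logarithm of the number of points is $O(n^2\log\kappa)$, so the resulting map $Z_0$ has target dimension $\kappa^{O(n)}$. By polarisation it changes inner products on the net by at most $a/3$. Because of the basis vectors, $\|Z_0\|^2\le2N_1$. Passing from the net to $\Pi\Omega$ therefore costs at most
$$
2\|Z_0^*Z_0-I\|\,K_2\cdot\frac a{12N_1K_2}\le\frac a3 .
$$
Thus $Z=Z_0\Pi$ satisfies (5.6).

Finally set $\Phi(x)=\big(\sqrt{a/(2\kappa)}\,x,\ Z\Psi(x)\big)$. We have $\mathcal L\|\Delta\Psi\|^2=2|\Delta|^2\langle\omega_1,\omega_2\rangle$, the analogous identity for $Z\Psi$, and $\mathcal L|\Delta|^2\le2\kappa|\Delta|^2$. From (5.5) and (5.6) we obtain
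$$
\mathcal L|\Delta\Phi|^2\preceq-a|\Delta|^2,\qquad|\Delta\Phi|^2\le(K_2^2+2a)|\Delta|^2 .
$$
Lemma 3.5 applies with $\beta=a/(4K_2^2+8a)\ge\kappa^{-O(n)}$. ∎

## 6 Examples

The following two examples show that the cost of lifting jumps as soon as any overshoot is allowed.

**Example 6.1.** Suppose that all solutions of (3.1) with a common input satisfy $|x(t)-z(t)|\le e^{-t}|x(0)-z(0)|$ for $t\ge0$. Then $\mathcal L|\Delta|^2\le-2|\Delta|^2$. Lemma 3.5 with $\Phi(x)=x$ gives a lifting with $N=n$ which certifies the rate $1/2$.

**Example 6.2.** Fix $\varepsilon>0$ and choose $R>0$ with $\sinh(4R)/(4R)\le1+\varepsilon$. Comparison of power series shows that $\cosh^2R>\cosh(\sqrt2R)$. Moreover,
$$
\cosh\operatorname{dist}(a_i,a_j)=\cosh^2R-\langle v_i,v_j\rangle\sinh^2R .
$$
Hence there are $T>0$ and $0<\tau<1$, depending only on $\varepsilon$, such that $\langle v_i,v_j\rangle\le\tau$ implies (4.1).

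A cap $\{v:\langle v,v_i\rangle>\tau\}$ occupies at most the fraction $e^{-\nu\tau^2/2}$ of the unit sphere of $\mathbb R^\nu$, see [2, Lem. 2.2]. The caps of a maximal family with $\langle v_i,v_j\rangle\le\tau$ cover the sphere, so $M\ge e^{\nu\tau^2/2}$.

For every $n\ge4$, Proposition 4.2 now gives a plant in $\Sigma(n,\kappa_\varepsilon)$, with $\kappa_\varepsilon$ independent of $n$, such that
$$
|x(t)-z(t)|\le(1+\varepsilon)\,e^{-t}\,|x(0)-z(0)| .
$$
By Lemma 3.4 there is $c_\varepsilon>0$ such that, for all large $n$, its certified liftings have $\operatorname{rk}E\ge e^{c_\varepsilon n}$ and certify no rate above $e^{-c_\varepsilon n}$. By Theorem 5.1, exponential dependence on $n$ is the correct order for both quantities.

## 7 Comparison with the literature

The results of [4, 9, 13] give sufficient conditions for a fixed model. Theorem 5.1 shows that on $\Sigma(n,\kappa)$ the conditions of [4] can always be met by remodelling. Theorem 4.1 shows that the worst-case cost of doing so cannot be reduced beyond the constant in the exponent. We are not aware of earlier bounds of this kind.

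Several related problems can be solved with few or no additional coordinates. Grüne, Sontag and Wirth [8] turn asymptotic stability of an equilibrium into exponential stability by a homeomorphism, in dimensions other than four and five. Yi and Manchester [20, Thm. 2] linearise autonomous systems that are contracting on a compact set, using $n$ coordinates. Nash's theorem [15] realises a smooth contraction metric in the sense of [12] in dimension $O(n^2)$, so that lengths of tangent vectors become Euclidean. A lifting must do more: one map has to control the chords between all pairs of states, for all inputs. Theorem 4.1 separates this requirement exponentially from the infinitesimal one.

Observers based directly on Riemannian metrics are studied in [17], and immersions with additional dynamics in [21]. Our lower bound does not cover non-quadratic Lyapunov functions of the lifted error. Nor does it cover models whose extra variables depend on the past of the input.

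Several ingredients of the proofs are known. Step 5 of Proposition 4.2 is a variant of the linear lower bound for the sphericity of complete bipartite graphs, due to Maehara [14]; see also Bilu and Linial [5]. Its averaging part is the negative type inequality for squared Hilbert distances, cf. [18]. Large packings in negatively curved balls were used for lower bounds in optimisation by Hamilton and Moitra and by Criscitiello and Boumal, see [7]. The kernel $e^{-G}$ in Section 5 is the nonstationary Gaussian covariance of Paciorek and Schervish [16]. The use of nets and random projections follows the approach of [3]. The contributions here are the contracting dynamics which force (4.2), and the two-scale construction which converts $W$ into a squared Euclidean distance.

## 8 Computational aspects

A systematic numerical procedure is left open in [4, Sec. 8]. Our results limit procedures that also search over liftings.

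The vector field in Theorem 4.1 can be evaluated with $O(n)$ arithmetic operations and a bounded number of scalar functions. Nevertheless, every feasible matrix inequality for it involves a matrix $\mathcal E^\top\mathcal P$ of rank at least $\kappa^{c_1n}$.

These inequalities are also close to being infeasible. Normalise a solution so that $\eta^\top\mathcal E^\top\mathcal P\eta\le|\eta|^2$ on $\overline{\mathcal V}{}^*$, scaling $\mathcal Q$ by the same factor. If $\mathcal Q\le-\lambda|(\eta,\phi)|^2$ on $\mathcal V^*$, then the rate $\lambda/2$ is certified. Hence the margin satisfies $\lambda\le2\kappa^{-c_1n}$, whatever the size of the lifting.
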